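\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PM}{\mathcal{P}_{\mathcal{M}}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\te}{\tilde{\eta}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}

\title{Gradient-Free Federated Learning on Riemannian Manifolds:\\
A Short Convergence Proof}
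\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) on a compact submanifold can be carried out with function values and projections alone. Wang, Pan, He, Li and Jiang proposed such an algorithm and proved a sublinear convergence bound. Their proof uses a three-point descent inequality, a virtual centralized iterate, two drift recursions and a potential function. We give a short, self-contained proof that needs none of these. A single first-order expansion, valid for ambient steps of any length, bounds the bias of the gradient estimator and gives the Euclidean descent inequality. The client drift is then controlled by the triangle inequality in one mean-square norm. We recover the original bound with its constants, using only one of its three step size restrictions. The same argument shows that the variance term is proportional to the step size, so that convergence does not require a growing batch size.
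\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data that remain with several clients \citep{mcmahan2017}. When the model is constrained to a manifold and the clients can only evaluate noisy losses, the task is to solve
\begin{equation}\label{eq.main}
\min_{x\in\cM}\ f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\qquad f_i(x)\triangleq\E_{\xi\sim\mathcal D_i}[F_i(x,\xi)],
\end{equation}
without derivatives. Here $\cM\subset\R^{p\times r}$ is a compact smooth submanifold, and the distributions $\mathcal D_i$ of the $n$ clients may differ.

\citet{wang2025} solve \eqref{eq.main} by combining a projection-based gradient estimator with the drift-corrected method of \citet{zhang2024}. Their main result, Theorem 4.1, bounds the average squared gradient mapping after $K$ rounds of $\tau$ local steps. The proof faces two difficulties. First, the update directions are not tangent to $\cM$. To handle this, each step is compared with a virtual centralized step through a three-point inequality, which holds in a tube around $\cM$. Second, the client drift and the correction terms depend on each other. This leads to one recursion over local steps and another over rounds, joined by a potential function. The last step imports a lemma of \citet{zhang2024}, and its algebra is omitted. We show that both difficulties have a direct treatment.

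\subsection{Related Works}

\paragraph{Zeroth-order and projection-based Riemannian optimization.}
Gradient estimators with random directions were studied by \citet{flaxman2005} and \citet{nesterov2017}, and on manifolds by \citet{li2023}. \citet{boumal2019} base their analysis of Riemannian gradient descent on a quadratic bound along tangent steps. For ambient steps, \citet[Lemma 4.3]{deng2023} expand the projection near $\cM$, with a constant that involves its second derivative, and \citet{ding2024} prove a related descent inequality. Our Lemma \ref{lemma.L} and its proof follow \citet[Lemma 4.2]{deng2023}. The two-term splitting behind our Lemma \ref{lemma.expansion} is due to \citet[proof of Lemma 3.3]{wang2025}, who apply it to small perturbations in the estimator. Our observation is that it holds for every step and can replace their descent analysis.

\paragraph{Federated learning with drift correction.}
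The closest analyses are those of \citet{zhang2024} and \citet{wang2025}. The correction terms go back to SCAFFOLD \citep{karimireddy2020}, and our descent step is the usual Euclidean one from that literature. Closing a loop of inequalities between norms of whole sequences is the small-gain idea, used for gradient tracking by \citet{nedic2017}. More recently, \citet{pautrel2026} analyzed a projection-based method without correction terms by linearizing the projection. \citet{huang2026} obtained linear speedup for a different method with a weakly convex regularizer, using a multistep potential function. Neither result covers the algorithm considered here, and we know of no other proof of the theorem of \citet{wang2025}.

\subsection{Main Contribution}

First, we reduce the geometry to one expansion (Lemma \ref{lemma.expansion}), which serves both the estimator and the server update. The iterates need not stay in a tube, and the projection is never differentiated.

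Next, we measure all errors in one norm that averages over rounds, clients and randomness. The convergence proof then consists of two scalar inequalities, one of which is substituted into the other. No recursion is unrolled and no potential function is tracked.

Finally, the resulting Theorem \ref{theorem.main} contains the theorem of \citet{wang2025} with the same constants. It drops two step size restrictions, including the one of order $1/(pr)$, and it improves the variance term. Every lemma that we share with that paper is proved here. Beyond textbook facts, we quote only a classical inequality of \citet{federer1959}, and only to show that a smoothness constant exists.

\section{Preliminaries: optimization on manifolds}\label{section.pre}

We equip $\R^{p\times r}$ with the Frobenius inner product and norm. Let $\cM$ be a compact smooth embedded submanifold without boundary, with tangent spaces $\mathrm T_x\cM$ and normal spaces $\mathrm N_x\cM$. If $\Pi_x$ is the orthogonal projector onto $\mathrm T_x\cM$, the Riemannian gradient of a function $\phi$ is $\grad\phi(x)=\Pi_x\nabla\phi(x)$. We write $\PM(s)$ for a point of $\cM$ nearest to $s$, with ties broken by any fixed measurable rule. The next lemma lists all that we need about $\PM$. Proofs are in the appendix.

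\begin{lemma}\label{lemma.projection}
Let $x\in\cM$, $u\in\R^{p\times r}$ and $y=\PM(x+u)$. Then
\[
x+u-y\in\mathrm N_y\cM,\qquad \|x+u-y\|\le\|u\|,\qquad \|y-x\|\le2\|u\|.
\]
\end{lemma}

As in \citet{wang2025}, $M>0$ denotes a constant such that
\begin{equation}\label{eq.M}
\|\PM(x+u)-x\|\le M\|u\|\qquad\text{for all }x\in\cM,\ u\in\R^{p\times r}.
\end{equation}
By Lemma \ref{lemma.projection} we may take $M\le2$, and we do so. A larger $M$ would only make the step size condition below more restrictive. The following assumptions are those of \citet{wang2025}.

\begin{assumption}\label{assum.prox}
$\cM$ is $2\gamma$-proximally smooth: every point at distance less than $2\gamma$ from $\cM$ has a unique nearest point in $\cM$.
\end{assumption}

\begin{assumption}\label{assum.unbiased}
For all $i$ and $x\in\cM$, we have $\E F_i(x,\xi)=f_i(x)$ and $\E\grad F_i(x,\xi)=\grad f_i(x)$.
\end{assumption}

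\begin{assumption}\label{assum.smooth}
For all $i$ and almost every $\xi$, the gradient $\nabla F_i(\cdot,\xi)$ has norm at most $\chi$ on $\cM$ and is $l$-Lipschitz on the convex hull of $\cM$.
\end{assumption}

They also assume a bound $\sigma^2$ on the variance of $\grad F_i(x,\xi)$, which we do not use. Assumptions \ref{assum.prox}--\ref{assum.smooth} are in force throughout.

\section{Zeroth-Order Riemannian Estimator}\label{section.estimator}

For a smoothing parameter $\mu>0$ and a batch size $m$, the estimator of \citet{wang2025} for client $i$ at $x\in\cM$ is
\begin{equation}\label{eq.estimator}
G_i(x)=\frac{pr}{m}\sum_{j=1}^m\frac{F_i(\PM(x+\mu u_j),\xi_j)-F_i(x,\xi_j)}{\mu}\,u_j .
\end{equation}
Here $\xi_j\sim\mathcal D_i$, each $u_j$ is uniform on the unit sphere of $\R^{p\times r}$, and all these variables are independent. We first fix the smoothness constant.

\begin{lemma}\label{lemma.L}
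There is $L>0$ such that, for $\phi=F_i(\cdot,\xi)$ (almost surely), $\phi=f_i$ and $\phi=f$, and for all $x,y\in\cM$,
\begin{align}
|\phi(y)-\phi(x)-\inner{\grad\phi(x)}{y-x}|&\le\tfrac L2\|y-x\|^2,\label{eq.L1}\\
\|\grad\phi(y)-\grad\phi(x)\|&\le L\|y-x\|.\label{eq.L2}
\end{align}
\end{lemma}

From now on, $L$ is any constant with these properties. The key lemma says that $\phi\circ\PM$ has a Euclidean first-order expansion at each point of $\cM$, with a global quadratic remainder.

\begin{lemma}\label{lemma.expansion}
Let $C\triangleq ML(1+M/2)\le2ML$. For $\phi$ as in Lemma \ref{lemma.L}, every $x\in\cM$ and every $u\in\R^{p\times r}$,
\[
|\phi(\PM(x+u))-\phi(x)-\inner{\grad\phi(x)}{u}|\le C\|u\|^2 .
\]
\end{lemma}

The estimator enters the analysis through its worst-case bias and variance,
\[
b\triangleq\sup_{i,\,x\in\cM}\|\E G_i(x)-\grad f_i(x)\|,
\qquad
\nu^2\triangleq\sup_{i,\,x\in\cM}\E\|G_i(x)-\E G_i(x)\|^2 .
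\]
We call nonnegative constants $\chi_G,\chi_f,\chi_1,\chi_2$ \emph{admissible} if
\begin{equation}\label{eq.admissible}
\|G_i(x)\|\le\chi_G\ \text{ a.s. for all }i,x,
\qquad b\le\chi_f\mu,
\qquad \nu^2\le\chi_1\mu^2+\chi_2/m .
\end{equation}

\begin{lemma}\label{lemma.estimator}
The constants $\chi_G=pr(M\chi+\frac12LM^2\mu)$, $\chi_f=prC$, $\chi_1=0$ and $\chi_2=\chi_G^2$ are admissible. Moreover, $\nu\le(\sqrt{pr}\,\chi+prC\mu)/\sqrt m$.
\end{lemma}

\begin{remark}
The variance is at most the mean squared error. Hence any constants with the properties stated in Lemmas 3.2--3.4 of \citet{wang2025} are admissible. The explicit values in their appendix are each at least as large as those above, so Lemma \ref{lemma.estimator} proves directly that they are admissible too.
\end{remark}

\section{Algorithm Design and Analysis}\label{section.algorithm}

\subsection{Algorithm design}

We study Algorithm 1 of \citet{wang2025} without modification. It takes an initial point $x^1$ and step sizes $\eta,\eta_g>0$, and sets $\te\triangleq\eta_g\eta\tau$ and $c_i^1=0$. Write $y^k\triangleq\PM(x^k)$. In round $k$, client $i$ starts from $\hat z_i^{k,0}=y^k$ and computes, for $t=0,\dots,\tau-1$,
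\begin{equation}\label{eq.local}
z_i^{k,t}=\PM(\hat z_i^{k,t}),\qquad
\hat z_i^{k,t+1}=\hat z_i^{k,t}-\eta\,(G_i^{k,t}+c_i^k).
\end{equation}
Here $G_i^{k,t}$ is the estimator \eqref{eq.estimator} at $z_i^{k,t}$, built from fresh independent samples. The global model and the correction terms are then updated by
\begin{equation}\label{eq.server}
x^{k+1}=y^k+\eta_g\Big(\frac1n\sum_{i=1}^n\hat z_i^{k,\tau}-y^k\Big),
\qquad
c_i^{k+1}=\frac{y^k-x^{k+1}}{\te}-\frac1\tau\sum_{t=0}^{\tau-1}G_i^{k,t}.
\end{equation}

\subsection{Algorithm analysis}

Stationarity at $y\in\cM$ is measured by the gradient mapping
\[
\cG_{\te}(y)\triangleq\big(y-\PM(y-\te\grad f(y))\big)/\te .
\]
The initialization enters through
\[
\Delta\triangleq f(y^1)-\min_{\cM}f,\qquad
\zeta^2\triangleq\frac1n\sum_{i=1}^n\|\grad f_i(y^1)-\grad f(y^1)\|^2,\qquad
\Omega^1\triangleq\Delta+\frac{\te\,\zeta^2}{n}.
\]
This is the constant $\Omega^1$ of \citet{wang2025}. Indeed, their potential function at $k=1$ equals $\Delta+\eta^2\tau^2\zeta^2/\te$, and $\eta^2\tau^2=\te^2/n$ when $\eta_g=\sqrt n$.

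\begin{theorem}\label{theorem.main}
Under Assumptions \ref{assum.prox}--\ref{assum.smooth}, let $\eta_g=\sqrt n$ and $\te\le1/(24ML)$. Then, for every $K\ge1$,
\begin{equation}\label{eq.strong}
\frac1K\sum_{k=1}^K\E\|\grad f(y^k)\|^2
\le\frac{2\Omega^1}{\te K}+11ML\te\,\frac{\nu^2}{n\tau}+3b^2 .
\end{equation}
Consequently, for all admissible constants,
\begin{equation}\label{eq.original}
\frac1K\sum_{k=1}^K\E\|\cG_{\te}(y^k)\|^2
\le\frac{8\Omega^1}{\sqrt n\,\eta\tau K}
+\frac{64}{n\tau}\Big(\chi_1\mu^2+\frac{\chi_2}{m}\Big)
+\frac{16(3+n)(\chi_G+\chi)\chi_f}{n}\,\mu .
\end{equation}
In particular, for $\mu=\cO(1/(prn\tau K))$, the left side of \eqref{eq.original} is $\cO\big(\frac1{\sqrt n\,\tau K}+\frac1{n\tau m}\big)$.
\end{theorem}

The last two assertions form Theorem 4.1 of \citet{wang2025}. As there, the final $\cO(\cdot)$ hides $1/\eta$, $\Omega^1$, the dimension and the problem constants. That theorem also requires $\te\le\gamma/(6\max\{\chi_G,\chi\})$ and $\te\le1/(\chi L_{\mathcal P})$, where $L_{\mathcal P}$ bounds the second derivative of $\PM$ near $\cM$. Neither condition is needed here.

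\begin{remark}
The expectation in \eqref{eq.original} is not printed in the original statement. It appears in the original proof, and it is necessary. To see this, take the unit circle, $n=\tau=1$, $F_1(x,\xi)=\inner{(1,0)}{x}$ and $x^1=(0,1)$, and fix a small $\te$. If every sampled direction equals $x^1$, the iterates never move. By continuity, the average of $\|\cG_{\te}(y^k)\|^2$ exceeds $\frac12\|\cG_{\te}(x^1)\|^2>0$ with positive probability. Yet the right side of \eqref{eq.original} tends to zero as $K,m\to\infty$ and $\mu\to0$.
\end{remark}

\begin{remark}
The factor $\te$ in the variance term of \eqref{eq.strong} gives linear speedup at any batch size. Suppose $\Delta>0$ and $\mu\le\chi/(C\sqrt{pr})$, so that $\nu^2\le4pr\chi^2/m$ by Lemma \ref{lemma.estimator}. The choice $1/\te=24ML+2\chi\sqrt{MLKpr/(n\tau m\Delta)}$ yields
\[
\frac1K\sum_{k=1}^K\E\|\grad f(y^k)\|^2
\le\frac{48ML\Delta+2\zeta^2/n}{K}
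+26\chi\sqrt{\frac{ML\Delta\,pr}{n\tau mK}}+3(prC\mu)^2 .
\]
\end{remark}

\section{Conclusion}

The convergence theorem of \citet{wang2025} follows from one expansion of $f\circ\PM$ and the triangle inequality in a mean-square norm. The proof of \eqref{eq.strong} uses the estimator only through its bias and variance. It therefore applies to other gradient oracles as well, including the unbiased first-order oracle of \citet{zhang2024}, for which $b=0$.

\appendix
\section*{Appendix}

\section{Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lemma.projection}]
The point $y$ minimizes $\|\cdot-(x+u)\|^2$ over $\cM$. The first-order optimality condition is the first claim. Comparing $y$ with $x\in\cM$ gives the second, and the triangle inequality then gives the third.
\end{proof}

\begin{lemma}[{\citealp[Theorem 4.18]{federer1959}}]\label{lemma.federer}
Under Assumption \ref{assum.prox}, $\dist(y-x,\mathrm T_x\cM)\le\|y-x\|^2/(4\gamma)$ for all $x,y\in\cM$.
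\end{lemma}

\section{Missing Proofs in Section \ref{section.estimator}}

\begin{proof}[Proof of Lemma \ref{lemma.L}]
Let $\phi=F_i(\cdot,\xi)$. Assumption \ref{assum.smooth} gives
$|\phi(y)-\phi(x)-\inner{\nabla\phi(x)}{y-x}|\le\frac l2\|y-x\|^2$.
The vector $\nabla\phi(x)-\grad\phi(x)$ is normal at $x$ and has norm at most $\chi$. By Lemma \ref{lemma.federer}, its inner product with $y-x$ is at most $\frac{\chi}{4\gamma}\|y-x\|^2$ in absolute value. Thus \eqref{eq.L1} holds whenever $L\ge l+\chi/(2\gamma)$.

The map $x\mapsto\Pi_x$ is smooth on the compact submanifold $\cM$. It therefore extends to a smooth compactly supported map on $\R^{p\times r}$, so it is $\kappa$-Lipschitz in operator norm for some $\kappa$. Since
\[
\grad\phi(y)-\grad\phi(x)=\Pi_y\big(\nabla\phi(y)-\nabla\phi(x)\big)+(\Pi_y-\Pi_x)\nabla\phi(x),
\]
\eqref{eq.L2} holds whenever $L\ge l+\chi\kappa$. Both inequalities pass to $f_i$ by taking expectations, and then to $f$ by averaging.
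\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma.expansion}]
Let $y=\PM(x+u)$ and $s=x+u-y$. By Lemma \ref{lemma.projection}, $s$ is orthogonal to $\grad\phi(y)$. Since $u=(y-x)+s$,
\begin{align*}
\phi(y)-\phi(x)-\inner{\grad\phi(x)}{u}
={}&\big[\phi(y)-\phi(x)-\inner{\grad\phi(x)}{y-x}\big]\\
&+\inner{\grad\phi(y)-\grad\phi(x)}{s}.
\end{align*}
The right side is at most $\frac L2\|y-x\|^2+L\|y-x\|\|s\|$ in absolute value. Now use $\|y-x\|\le M\|u\|$ and $\|s\|\le\|u\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma.estimator}]
The estimator $G_i(x)$ is the mean of $m$ independent copies of
\[
X=\frac{pr}{\mu}\big(F_i(\PM(x+\mu u),\xi)-F_i(x,\xi)\big)u,
\]
so its variance is at most $\E\|X\|^2/m$. By \eqref{eq.L1} and \eqref{eq.M}, $\|X\|\le pr(M\chi+\frac12LM^2\mu)$. This proves the claims on $\chi_G$, $\chi_1$ and $\chi_2$. By Lemma \ref{lemma.expansion},
\[
X=pr\inner{\grad F_i(x,\xi)}{u}\,u+R,\qquad\|R\|\le prC\mu .
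\]
The covariance of $u$ is $1/(pr)$ times the identity. Hence the first term has mean $\grad f_i(x)$ and second moment at most $pr\chi^2$. This gives $b\le prC\mu$ and $(\E\|X\|^2)^{1/2}\le\sqrt{pr}\,\chi+prC\mu$.
\end{proof}

\section{Missing Proofs in Section \ref{section.algorithm}}

\begin{proof}[Proof of Theorem \ref{theorem.main}]
Put $a=ML\te\le1/24$, $g_i^k=\grad f_i(y^k)$ and $\bar g^k=\grad f(y^k)$. Write
\[
G_i^{k,t}=g_i^k+\delta_i^{k,t}+\varepsilon_i^{k,t},
\]
where $g_i^k+\delta_i^{k,t}$ is the conditional mean of $G_i^{k,t}$ given all samples drawn before step $t$ of round $k$. Define
\[
v^k=\frac1{n\tau}\sum_{i,t}G_i^{k,t},\qquad
w^k=\bar g^k+\frac1{n\tau}\sum_{i,t}\delta_i^{k,t},\qquad
e_i^{k,t}=\frac1\tau\sum_{s=0}^{t-1}(G_i^{k,s}-g_i^k).
\]
If $\sum_ic_i^k=0$, then \eqref{eq.local} and \eqref{eq.server} give $x^{k+1}=y^k-\te v^k$, and hence $\sum_ic_i^{k+1}=0$. Since $c_i^1=0$, we have for every $k$
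\begin{equation}\label{eq.update}
y^{k+1}=\PM(y^k-\te v^k),\qquad c_i^{k+1}=v^k-g_i^k-e_i^{k,\tau}.
\end{equation}

For a random array $h=(h_i^k)$, use the norm
\[
\tn{h}=\Big(\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\E\|h_i^k\|^2\Big)^{1/2}.
\]
A sequence without a client index is regarded as constant in $i$. By Jensen's inequality, averaging over clients does not increase this norm. Set
\[
A=\tn{\bar g},\qquad W=\tn{w},\qquad D=\max_{0\le t<\tau}\tn{\delta^{\cdot,t}},\qquad
N=\frac{\nu}{\sqrt{n\tau}},\qquad Z=\frac{\zeta}{\sqrt{nK}}.
\]
These numbers are finite because the gradients and estimators are bounded.

The noises $\varepsilon_i^{k,t}$ have conditional mean zero and second moment at most $\nu^2$. Those of different clients at the same step are conditionally independent. Hence the noises are pairwise orthogonal in mean square, and the triangle inequality gives
\begin{equation}\label{eq.basic}
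\tn{w-\bar g}\le D,\qquad \tn{v}\le W+N,\qquad
\tn{e^{\cdot,t}}\le D+\sqrt n\,N\quad(0\le t\le\tau).
\end{equation}

\medskip\noindent\emph{Step 1: descent.}
Lemma \ref{lemma.expansion} and \eqref{eq.update} give
\[
f(y^{k+1})\le f(y^k)-\te\inner{\bar g^k}{v^k}+2a\te\|v^k\|^2 .
\]
The difference $v^k-w^k$ is an average of noises from round $k$, while $\bar g^k$ is determined before that round. Therefore
\[
2\,\E\inner{\bar g^k}{v^k}=2\,\E\inner{\bar g^k}{w^k}
=\E\big[\|\bar g^k\|^2+\|w^k\|^2-\|w^k-\bar g^k\|^2\big].
\]
Take expectations in the descent inequality, sum over $k\le K$, and divide by $\te K/2$. By \eqref{eq.basic},
\begin{equation}\label{eq.descent}
A^2+W^2\le\frac{2\Delta}{\te K}+D^2+8a(W^2+N^2).
\end{equation}

\medskip\noindent\emph{Step 2: drift.}
Let $q_i^k=g_i^k+c_i^k$. By \eqref{eq.local}, $\hat z_i^{k,t}=y^k-\eta\tau(e_i^{k,t}+\frac t\tau q_i^k)$. Since $ML\eta\tau=a/\sqrt n$, the definition of $b$ together with \eqref{eq.L2} and \eqref{eq.M} gives
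\begin{equation}\label{eq.delta}
\|\delta_i^{k,t}\|\le b+L\|z_i^{k,t}-y^k\|
\le b+\frac a{\sqrt n}\big(\|e_i^{k,t}\|+\|q_i^k\|\big).
\end{equation}
By $c_i^1=0$ and \eqref{eq.update},
\[
q_i^1=\bar g^1+(g_i^1-\bar g^1),\qquad
q_i^{k+1}=(g_i^{k+1}-g_i^k)+v^k-e_i^{k,\tau}.
\]
Moreover, $\|g_i^{k+1}-g_i^k\|\le a\|v^k\|\le\|v^k\|$, again by \eqref{eq.L2} and \eqref{eq.M}. Split $q$ into its first round and its later rounds. The first part has norm at most $A+\sqrt n\,Z$, and the second has norm at most $2\tn{v}+\tn{e^{\cdot,\tau}}$. By \eqref{eq.basic}, which also gives $A\le W+D$,
\[
\tn{q}\le3W+2D+2N+\sqrt n\,(N+Z).
\]
Now take norms in \eqref{eq.delta}, maximize over $t$, and use \eqref{eq.basic} and $n\ge1$:
\begin{equation}\label{eq.drift}
D\le b+a\,(3D+3W+4N+Z).
\end{equation}

\medskip\noindent\emph{Step 3: substitution.}
Since $3a\le1/8$, \eqref{eq.drift} gives $D\le\frac87\big(b+a(3W+4N+Z)\big)$. By the Cauchy--Schwarz inequality and $\frac{128}{49}\cdot\frac{26}{24}<3$,
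\[
D^2\le\tfrac{128}{49}\big(b^2+26a^2(W^2+N^2+Z^2)\big)\le3b^2+3a(W^2+N^2+Z^2).
\]
Insert this in \eqref{eq.descent}. The term $11aW^2$ on the right is absorbed by $W^2$ on the left, and $3a\le2$. Thus
\[
A^2\le\frac{2\Delta}{\te K}+2Z^2+11aN^2+3b^2
=\frac{2\Omega^1}{\te K}+11a\,\frac{\nu^2}{n\tau}+3b^2,
\]
which is \eqref{eq.strong}.

Lemma \ref{lemma.projection} gives $\|\cG_{\te}(y^k)\|\le2\|\bar g^k\|$. For admissible constants we have both $b\le\chi_G+\chi$ and $b\le\chi_f\mu$. Multiplying \eqref{eq.strong} by $4$ and using $44a\le2$, we obtain
\[
\frac1K\sum_{k=1}^K\E\|\cG_{\te}(y^k)\|^2
\le\frac{8\Omega^1}{\te K}+\frac2{n\tau}\Big(\chi_1\mu^2+\frac{\chi_2}m\Big)+12(\chi_G+\chi)\chi_f\mu .
\]
This implies \eqref{eq.original}, because $\te=\sqrt n\,\eta\tau$. Finally, take the constants of Lemma \ref{lemma.estimator} and $\mu=\cO(1/(prn\tau K))$. The three terms on the right are then $\cO(1/(\sqrt n\,\tau K))$, $\cO(1/(n\tau m))$ and $\cO(1/(n\tau K))$, which proves the last assertion.
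\end{proof}

\end{document}
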